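# Tight Approximation Guarantees for Ex-Ante Team Coordination Beyond Triangle-Free Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-member team that coordinates before, but not during, a zero-sum extensive-form game. Farina, Celli, Gatti, and Sandholm showed that a linear program over the von Stengel–Forges polytope gives an optimal team strategy when the game is triangle-free. We extend their theorem to all games with a two-member team. First, we measure the failure of triangle-freeness by a rank $r$ and a depth $t$. For nonnegative payoffs, we round the linear program in deterministic polynomial time and lose a factor of at most $r^t$. The case $r=1$ is their theorem, and for every $r\ge2$ and $t\ge1$ every smaller factor is NP-hard to achieve. Second, the same algorithm never loses more than $|Z|^{1/3}$, where $|Z|$ is the number of leaves. This matches the worst-case gap of the linear program up to logarithmic factors. It also never loses more than $\sqrt\kappa$, where $\kappa$ counts the scenarios that chance and the opponent can produce, and this exponent is optimal under the Exponential Time Hypothesis. Finally, we give a second algorithm whose guarantee, in terms of the number of sequences, is better than the gap of the linear program.

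## 1 Introduction

Two teammates who cannot talk during a game can still agree beforehand on a lottery over pairs of plans. The best such lottery against a best-responding opponent is a *team-maxmin equilibrium with coordination device* (TMECor). Computing one is NP-hard (Celli and Gatti 2018).

Farina, Celli, Gatti, and Sandholm (2020), henceforth FCGS, wrote this problem as a linear program over the polytope $\Xi$ of correlation plans. That polytope lies inside the von Stengel–Forges polytope $\mathcal V$, which has a short description. The two coincide in *triangle-free* games (Farina and Sandholm 2020), and FCGS concluded that those games can be solved in polynomial time. Their theorem gives no guarantee once a triangle is present.

We show that in every game, each point of $\mathcal V$ can be turned into a true team strategy that keeps a specified fraction of its probability *at every leaf*. The resulting guarantee holds for all nonnegative payoffs and all opponent strategies at once. One polynomial-time algorithm achieves all four of the following factors.

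| Parameters | Factor | Lower bound |
|---|---|---|
| Triangle rank $r$, triangle depth $t$ | $r^t$ | $r^t-\varepsilon$ is NP-hard |
| Number of scenarios $\kappa$ | $\sqrt\kappa$ | $\kappa^{1/2-\varepsilon}$ is ETH-hard |
| Number of leaves $\lvert Z\rvert$ | $\lvert Z\rvert^{1/3}$ | $\mathcal V$ has gap $\tilde\Omega(\lvert Z\rvert^{1/3})$ |
| Smaller number of sequences $d$ | $\sqrt{2d}$ | $\mathcal V$ has gap $\tilde\Omega(\sqrt d)$ |

Here ETH is the Exponential Time Hypothesis, and tildes hide logarithmic factors. The first row makes the theorem of FCGS the base case of an exact approximation threshold. The other rows place no condition on the information structure or the length of the game. We then go past the relaxation and obtain the factor $\tilde O(s^{2/5})$, where $s$ is the total number of team sequences.

## 2 Preliminaries: Games and Correlation Plans

The input is a finite game tree with rational data. The team members are Players 1 and 2, the opponent is O, and each has perfect recall. At a leaf $z\in Z$ the team receives $u(z)$, and $\hat u(z)$ is $u(z)$ times the product of the chance probabilities on the path to $z$.

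We assume $u\ge0$. For signed payoffs, our guarantees apply to the team's gain over its smallest payoff.

**Sequences.** The set $\Sigma_i$ consists of the empty sequence $\varnothing$ and the pairs $(I,a)$, where $I$ is an information set (infoset) of Player $i$ and $a\in A_I$ is an action there. We write $\sigma(I)$ for the player's last sequence before $I$, and call $I$ a *child* of $\sigma(I)$. Sequences are ordered by the prefix relation $\preceq$, and $|\sigma|$ is the number of moves in $\sigma$. A sequence *passes through* $I$ if it has a prefix $(I,a)$. The opponent's sequence-form polytope is $\mathcal Y_{\rm O}$.

**Pairs.** A *pair* is an element of $\Sigma_1\times\Sigma_2$. The pair $(\sigma,\tau)$ *extends* $(\alpha,\beta)$ if $\alpha\preceq\sigma$ and $\beta\preceq\tau$. Infosets of the two members are *connected* if some root-to-leaf path meets both. A pair is *relevant* if one of its sequences is empty or their last infosets are connected. Each leaf $z$ determines a relevant pair $p(z)$ and an opponent sequence $\sigma_{\rm O}(z)$. Let $P_Z=\{p(z):z\in Z\}$.

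**Conflicts.** Two sequences of a player *conflict* if they take different actions at a common infoset. Two pairs conflict if they conflict in either coordinate. A collection with no conflicts is *playable*. Equivalently, some pure plan, or pure team profile, plays all its elements.

**Correlation plans.** For a pure team profile $\pi$, let $\chi_\pi$ be the indicator vector of the relevant pairs that it plays. The polytope of correlation plans is $\Xi=\operatorname{co}\{\chi_\pi\}$.

**Definition 1** (von Stengel and Forges 2008). The polytope $\mathcal V$ consists of the nonnegative vectors $\xi$, indexed by relevant pairs, with $\xi[\varnothing,\varnothing]=1$ and

$$
\sum_{a\in A_I}\xi[(I,a),\tau]=\xi[\sigma(I),\tau],
\qquad
\sum_{b\in A_J}\xi[\sigma,(J,b)]=\xi[\sigma,\sigma(J)]
\tag{1}
$$

whenever the pairs on the left are relevant.

Every $\chi_\pi$ satisfies these constraints, so $\Xi\subseteq\mathcal V$. We write $\xi(P)=\sum_{p\in P}\xi[p]$.

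## 3 The TMECor Relaxation and Prior Work

**Two linear programs.** For $\xi\in\mathcal V$, let

$$
\operatorname{val}(\xi)=\min_{y\in\mathcal Y_{\rm O}}\sum_{z\in Z}\hat u(z)\,\xi[p(z)]\,y[\sigma_{\rm O}(z)].
$$

The TMECor value is $v^*=\max_{\Xi}\operatorname{val}$. The relaxed value is $\bar v=\max_{\mathcal V}\operatorname{val}\ge v^*$. Dualizing the inner minimum, as in Proposition 1 of FCGS, gives a polynomial-size linear program for $\bar v$. We call $\bar v/v^*$ the *gap*. An algorithm has *factor* $\rho$ if it outputs a lottery over pure profiles with value at least $v^*/\rho$.

**Prior algorithms.** For general games, FCGS use column generation and price columns with an integer program over semi-randomized plans. Later exact methods use tree decompositions or team beliefs (Zhang and Sandholm 2022; Zhang, Farina, and Sandholm 2023; Carminati et al. 2026). Their running times are exponential in measures of the information that teammates do not share.

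Celli and Gatti (2018) proved that the hardness of approximating a team best response grows exponentially with depth. They also gave a rounding algorithm with a guarantee on games that encode MAX-SAT. We know of no earlier tight bounds on the gap of $\mathcal V$, or on the approximability of TMECor, for general game trees.

**Games with one move per member.** If there is no opponent and each member answers one private question, the problem is bipartite Max 2-CSP and $\mathcal V$ is the no-signalling relaxation. For that case, Charikar, Hajiaghayi, and Karloff (2011) give the factor $O(s^{1/3})$, and Lee and Manurangsi (2023) study bounded degree. Amr, Palazuelos, and Villanueva (2019) bound the gap in terms of the numbers of questions and answers. The new difficulty in a game tree is that choices at different infosets can conflict through earlier moves, at any depth.

## 4 Triangles and the Gap Between $\mathcal V$ and $\Xi$

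### 4.1 Triangle Rank and Triangle Depth

For a pair $(\alpha,\beta)$, the *local graph* $G_{\alpha\beta}$ is the bipartite graph on the children of $\alpha$ and the children of $\beta$ whose edges join connected infosets. Farina and Sandholm (2020) call the degrees in these graphs *ranks*.

**Definition 2.** The *triangle rank* $r$ is the least positive integer such that every edge of every local graph has an endpoint of degree at most $r$.

A triangle, in their sense, is an edge whose endpoints both have degree at least two. So a game is triangle-free exactly when $r=1$.

Call an edge *plain* if its connected component is a star, and *tangled* otherwise. The *center* of an edge is its endpoint of larger degree, with ties going to Player 1.

**Definition 3.** Let $p=(\sigma,\tau)$ extend $(\alpha,\beta)$. The *staircase* from $(\alpha,\beta)$ to $p$ is the following walk.

1. If $\alpha=\sigma$ or $\beta=\tau$, stop.
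2. Otherwise, $\sigma$ passes through a child $I$ of $\alpha$, and $\tau$ through a child $J$ of $\beta$. The walk *crosses* the edge $IJ$ of $G_{\alpha\beta}$.
3. Advance the coordinate that owns the center of $IJ$ by one move toward $p$, and repeat.

We use this definition only when $p$ is relevant or the walk stops at once. For relevant $p$, perfect recall ensures that $IJ$ is an edge.

For a nonempty set $P$ of relevant pairs, $t(P)$ is the largest number of tangled edges on a staircase from $(\varnothing,\varnothing)$ to an element of $P$. The *triangle depth* of the game is $t=t(P_Z)$.

If the team makes at most $h\ge1$ moves on any path, then $t\le h-1$. Long games can have small $t$, since plain edges are not counted.

### 4.2 Rounding the von Stengel–Forges Polytope

Let $d=\min\{|\Sigma_1|,|\Sigma_2|\}$ and $s=|\Sigma_1|+|\Sigma_2|$. Our main result follows. Proofs not given in the body are in the appendices.

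**Theorem 1.** *Let $P$ be a nonempty set of relevant pairs, let $\xi\in\mathcal V$, and put*

$$
\rho(P,\xi)=\min\Big\{r^{t(P)},\ \sqrt{\xi(P)},\ |P|^{1/3},\ \sqrt{2d}\Big\}.
$$

*There is $\xi'\in\Xi$ with*

$$
\xi[p]\le\rho(P,\xi)\,\xi'[p]\qquad\text{for all }p\in P.
$$

*If $\xi$ is rational, an explicit lottery inducing such a $\xi'$ can be computed in deterministic polynomial time.*

Suppose that $r=1$, and let $P$ contain all relevant pairs. Then $\xi'-\xi$ is nonnegative, satisfies (1), and vanishes at $(\varnothing,\varnothing)$. It therefore vanishes everywhere, and we recover $\Xi=\mathcal V$ for triangle-free games.

### 4.3 Polynomial-Time Approximation of TMECor

Assign the number 1 to each leaf. Going up the tree, take the maximum over the children at team nodes, and the sum at chance and opponent nodes. The result at the root is the *number of scenarios* $\kappa$. It is the largest number of leaves that remain reachable after one action is fixed at each team node.

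By (1) and induction up the tree, the sum of $\xi[p(z)]$ over the leaves below a node is at most that node's number times the entry of $\xi$ at the node's pair. Hence $\xi(P_Z)\le\kappa$ for all $\xi\in\mathcal V$.

Apply Theorem 1 to $P_Z$ and an optimal solution of the relaxation. Since $\hat u\ge0$, we obtain the following.

**Theorem 2.** *In every game, one can compute in deterministic polynomial time a team strategy of value at least $\bar v/\rho\ge v^*/\rho$, where*

$$
\rho=\min\Big\{r^t,\ \sqrt\kappa,\ |Z|^{1/3},\ \sqrt{2d}\Big\}.
$$

The running time is a fixed polynomial in the input length, whatever the values of these parameters.

## 5 Column Generation with Approximate Pricing

### 5.1 Rounding the Pricing Problem

Given weights $w\in\mathbb R^P_{\ge0}$, extended by zero outside $P$, the *pricing problem* asks for a profile maximizing $w(\pi)=\langle w,\chi_\pi\rangle$. We replace the integer program of FCGS by a rounding procedure.

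**Proposition 1.** *For every $\xi\in\mathcal V$ and $w\in\mathbb R^P_{\ge0}$, some pure profile $\pi$ satisfies $\langle w,\xi\rangle\le\rho(P,\xi)\,w(\pi)$. For rational inputs, it can be found in polynomial time.*

The procedure returns the best of four kinds of profile.

**Stars.** We color each local graph with $r$ colors so that every color class is a union of disjoint stars. The colors met along staircases divide $P$ into at most $r^{t(P)}$ classes. Each class can be rounded with no loss.

**Chains.** We list each member's sequences in depth-first order. Among playable sets that are monotone in both lists, the heaviest is found by a longest-path computation. Its weight is at least $(\sum_p w_p^2\,\xi[p])^{1/2}$.

**Independent play.** Playing the two marginals of $\xi$ independently earns at least $\sum_p w_p\,\xi[p]^2$. Combining this with the chain bound gives the cube root.

**Layers.** We repeatedly remove a largest playable set from one member's sequences, and let the other member best respond.

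Theorem 1 follows from Proposition 1 by generating columns with the ellipsoid method, as in Carr and Vempala (2002).

### 5.2 Pricing Beyond the Relaxation

The gap of $\mathcal V$ can be $\tilde\Omega(\sqrt s)$, as Proposition 2 below shows. Comparing directly with $v^*$ gives a smaller exponent.

**Theorem 3.** *TMECor has a deterministic polynomial-time algorithm with factor $O(s^{2/5}\log^2 s)$.*

The algorithm combines chains with a neighborhood search adapted from Charikar, Hajiaghayi, and Karloff (2011).

## 6 Tightness of the Guarantees

The first two bounds in Theorem 2 are tight for all polynomial-time algorithms.

**Theorem 4.** *Fix $0<\varepsilon<1/2$.*

*(a) For all fixed $r\ge2$ and $t\ge1$, achieving factor $r^t-\varepsilon$ is NP-hard on games of triangle rank at most $r$ and triangle depth at most $t$.*

*(b) Under ETH, no polynomial-time algorithm has factor $\kappa^{1/2-\varepsilon}$.*

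As bounds on the gap, all four are tight up to logarithmic factors, with no complexity assumption.

**Proposition 2.**

*(a) For $r\ge2$ and $t\ge1$, the supremum of the gap over games of triangle rank at most $r$ and triangle depth at most $t$ is exactly $r^t$.*

*(b) For every $n=2^\ell$ with $\ell\ge3$, there is a game with $|Z|=n^3(\ell+1)$, $\kappa=n^2$, $d=n^2+1$, and $s\le3n^2$ whose gap exceeds $n/(2\ell)$.*

## 7 Conclusions

Triangle-freeness is the first level of a hierarchy whose polynomial-time approximation threshold is exactly $r^t$, unless P = NP. Over all games, the worst-case gap of the von Stengel–Forges relaxation is $\tilde\Theta(|Z|^{1/3})$.

These are worst-case results, and we make no claim about speed on benchmark games. Our lower bounds in $|Z|$ and $d$ concern the relaxation only. We leave open the best polynomial-time exponents in $|Z|$ and $s$, and the case of larger teams.

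## A Proofs of the Upper Bounds

We use two standard consequences of perfect recall. Every sequence-form strategy is a mixture of pure plans. A pure plan maximizing a linear function of a player's sequences can be found by backward induction. In particular, best responses and largest playable subsets of sequences are computable in polynomial time.

To *complete* a playable set of one member's sequences, extend it to a plan and let the other member best respond with respect to the given weights.

### A.1 Extending $\xi$ to All Pairs

**Lemma 1.** *Every $\xi\in\mathcal V$ extends to a nonnegative vector on $\Sigma_1\times\Sigma_2$ that satisfies (1) for all indices.*

*Proof.* Process the unconnected infosets $(I,J)$ in increasing order of $|\alpha|+|\beta|$, where $\alpha=\sigma(I)$ and $\beta=\sigma(J)$. By Definition 1 or by an earlier step,

$$
\sum_a\xi[(I,a),\beta]=\xi[\alpha,\beta]=\sum_b\xi[\alpha,(J,b)].
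$$

Set

$$
\xi[(I,a),(J,b)]=\frac{\xi[(I,a),\beta]\;\xi[\alpha,(J,b)]}{\xi[\alpha,\beta]},
$$

or zero if the denominator vanishes. Summing over $a$ or over $b$ gives the required equations. ∎

The extensions are the solutions of a polynomial-size linear program, so for rational $\xi$ we can compute one in polynomial time. From now on $\xi$ is extended. By (1), its entries do not increase when either sequence is lengthened.

### A.2 Rounding Along Stars

**Lemma 2.** *The edges of each local graph can be colored with $r$ colors, in polynomial time, so that each component of each color class is a star whose edges all have the same center.*

*Proof.* Split each vertex of degree greater than $r$ into copies of degree one. The resulting bipartite graph has maximum degree at most $r$. By König's theorem it has a proper $r$-edge-coloring, computable in polynomial time. Transfer the colors back to the original graph.

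A vertex incident to two edges of one color has degree greater than $r$. Its neighbors have degree at most $r$, by Definition 2. So it is the center of all its edges, and each neighbor has at most one edge of each color. ∎

Fix these colorings. The *word* of a staircase lists the colors of its tangled edges in order. The next lemma adapts the branching on stars used by Farina and Sandholm (2020).

**Lemma 3.** *Let $\xi[\alpha,\beta]>0$ and let $c$ be a word. Let $Q$ be a list of pairs extending $(\alpha,\beta)$, with nonnegative weights and possible repetitions. Suppose that the word of each staircase from $(\alpha,\beta)$ to an entry of $Q$ is a prefix of $c$. Then one can find in polynomial time a playable sublist of weight at least*

$$
W(Q)/\xi[\alpha,\beta],\qquad\text{where }W(Q)=\sum_{p\in Q}w_p\,\xi[p].
$$

*Proof.* We use downward induction on $|\alpha|+|\beta|$. Let $F$ be the spanning subgraph of $G_{\alpha\beta}$ containing all plain edges and, if $c$ is nonempty, the tangled edges of color $c_1$. By Lemma 2, each component of $F$ has a *hub* that is the center of all its edges. An isolated vertex is its own hub.

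Select all entries equal to $(\alpha,\beta)$. Every other entry passes through a child of $\alpha$, a child of $\beta$, or both. In the last case the two children are adjacent in $F$, by the assumption on words. These entries are therefore partitioned into lists $Q_K$, one for each component $K$ of $F$.

Consider a nonempty $Q_K$. Suppose that its hub is an infoset $I$ of Player 1, the other case being symmetric. The first coordinate of each entry either equals $\alpha$ or passes through $I$. For $a\in A_I$, form a list $Q_a$ from:

- the entries of $Q_K$ whose first coordinate has the prefix $(I,a)$;
- an entry $((I,a),\tau)$, of the same weight, for each entry $(\alpha,\tau)$ of $Q_K$.

By (1),

$$
W(Q_K)=\sum_aW(Q_a),\qquad \xi[\alpha,\beta]=\sum_a\xi[(I,a),\beta].
$$

Also $W(Q_a)=0$ whenever $\xi[(I,a),\beta]=0$. We can thus choose $a$ with $\xi[(I,a),\beta]>0$ and

$$
\frac{W(Q_a)}{\xi[(I,a),\beta]}\ge\frac{W(Q_K)}{\xi[\alpha,\beta]}.
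$$

Let $c'$ be $c$ without its first letter if $K$ has tangled edges, and let $c'=c$ otherwise. Consider an entry of $Q_a$. If the original staircase was nonempty, its first step crossed an edge of $K$ and moved to $((I,a),\beta)$, so the remaining word is a prefix of $c'$. If the original staircase stopped at once, so does the new one from $((I,a),\beta)$.

The induction hypothesis now gives a playable sublist of $Q_a$. Select the corresponding entries of $Q_K$. They are coordinatewise prefixes of the entries of that sublist, so they too are playable. Their weight is at least $W(Q_K)/\xi[\alpha,\beta]$.

Entries selected in different components agree up to $(\alpha,\beta)$ and share no infoset afterward. The whole selection is therefore playable, and summing gives the claimed weight. The recursion has depth at most $s$, and each entry belongs to at most one call at each depth. ∎

Pad the word of each $p\in P$, taken from $(\varnothing,\varnothing)$, to length $t(P)$ using color 1. Grouping by padded word gives at most $\min\{r^{t(P)},|P|\}$ nonempty classes. Apply Lemma 3 to the class of largest $W$. This yields a profile with

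$$
\langle w,\xi\rangle\le r^{t(P)}\,w(\pi).
\tag{2}
$$

### A.3 Rounding Along Chains

For one move per member, the next lemma is the known fact that bipartite no-signalling correlations satisfy local orthogonality (Fritz et al. 2013).

**Lemma 4.** *If the elements of a set $K$ extend $(\alpha,\beta)$ and conflict pairwise, then $\xi(K)\le\xi[\alpha,\beta]$.*

*Proof.* We use induction on $|K|$. The case $|K|\le1$ follows from monotonicity. Otherwise, replace $\alpha$ and $\beta$ by the longest common prefixes of the respective coordinates. This does not increase the right side.

Write $p\sim_1p'$ if $p=p'$ or their first coordinates pass through the same child of $\alpha$. Define $\sim_2$ likewise. These are equivalence relations, and a conflict in coordinate $i$ implies $p\sim_ip'$. So any two elements are related by at least one of them.

One of the relations has a single class. Indeed, suppose that $p\not\sim_1p'$, so that $p\sim_2p'$. Every element is $\sim_1$-inequivalent to $p$ or to $p'$, and hence belongs to their $\sim_2$-class.

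By symmetry, assume that all first coordinates pass through one child $I$ of $\alpha$. Partition $K$ into sets $K_a$ according to the action at $I$. Each $K_a$ is a proper subset, by the choice of $\alpha$. Induction and (1) give

$$
\xi(K)=\sum_a\xi(K_a)\le\sum_a\xi[(I,a),\beta]=\xi[\alpha,\beta].\qquad∎
$$

The next proof uses Seidenberg's (1959) labeling argument for the Erdős–Szekeres theorem, in its known square-packing form. For the weighted Erdős–Szekeres inequality, see Tidor, Wang, and Yang (2016). Here the squares may overlap, and Lemma 4 controls the overlap.

**Lemma 5.** *Given $w\ge0$, one can find in polynomial time a playable set of pairs whose weight $C$ satisfies*

$$
\sum_{p\in P}w_p^2\,\xi[p]\le C^2\qquad\text{for every }\xi\in\mathcal V.
$$

*Proof.* Order each $\Sigma_i$ by a depth-first traversal of the player's tree of sequences and infosets. The sequences passing through any one infoset form an interval.

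Suppose that $\sigma\le\sigma'\le\sigma''$ and that $\sigma,\sigma''$ conflict at $I$. Then $\sigma'$ also passes through $I$, so it conflicts with $\sigma$ or with $\sigma''$. Thus absence of conflict is transitive along the order, and along its reverse.

For distinct nonconflicting pairs $p=(\sigma,\tau)$ and $p'=(\sigma',\tau')$ in $P$, define

$$
p<_+p'\iff\sigma\le\sigma'\text{ and }\tau\le\tau',
\qquad
p<_-p'\iff\sigma\le\sigma'\text{ and }\tau\ge\tau'.
$$

By the preceding paragraph, both relations are strict partial orders. Their chains are playable. Any two distinct nonconflicting pairs are comparable in at least one of them.

Let $f_\pm(p)$ be the largest weight of a $<_\pm$-chain ending at $p$. These numbers are longest-path values in acyclic graphs. Return a chain attaining the largest of them, $C$.

Associate with $p$ the square

$$
S_p=\big(f_+(p)-w_p,\ f_+(p)\big]\times\big(f_-(p)-w_p,\ f_-(p)\big]\subseteq(0,C]^2.
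$$

If $p<_\pm p'$, then $f_\pm(p')-w_{p'}\ge f_\pm(p)$, so $S_p$ and $S_{p'}$ are disjoint. Hence the pairs whose squares contain a given point conflict pairwise. By Lemma 4, $\sum_p\xi[p]\mathbf 1_{S_p}\le1$ everywhere. Integrating over $(0,C]^2$ proves the claim. ∎

The Cauchy–Schwarz inequality now gives

$$
\langle w,\xi\rangle\le\sqrt{\xi(P)}\;C.
\tag{3}
$$

Next, the marginals $x_1=\xi[\cdot,\varnothing]$ and $x_2=\xi[\varnothing,\cdot]$ are sequence-form strategies. Monotonicity gives $x_1[\sigma]x_2[\tau]\ge\xi[\sigma,\tau]^2$. Replace $x_1$ by a pure best response to $x_2$, and then $x_2$ by a pure best response to that plan. The resulting profile has weight $D\ge\sum_pw_p\,\xi[p]^2$. By Hölder's inequality,

$$
\begin{aligned}
\langle w,\xi\rangle
&=\sum_{p\in P}\big(w_p^2\,\xi[p]\big)^{1/3}\big(w_p\,\xi[p]^2\big)^{1/3}\cdot1\\
&\le C^{2/3}D^{1/3}|P|^{1/3}
\le|P|^{1/3}\max\{C,D\}.
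\end{aligned}
\tag{4}
$$

A related cube root appears in the Ramsey bound of Dumitrescu and Tóth (2002) for unions of two comparability graphs.

### A.4 Rounding by Layers

The *layers* $L_1,L_2,\dots$ of a set $T\subseteq\Sigma_i$ are obtained by repeatedly removing a largest playable subset. Their sizes are nonincreasing. Once $T$ is exhausted, further layers are empty.

Assume by symmetry that $d=|\Sigma_2|$, and take the layers of $\Sigma_2$. Complete each layer and each singleton $\{\tau\}$, and let $B$ be the largest weight obtained.

Since $\xi[\sigma,\tau]\le x_1[\sigma]$, the pairs with $\tau$ in any one layer contribute at most $B$ to $\langle w,\xi\rangle$.

If $x_2[\tau]>0$, then $\xi[\cdot,\tau]/x_2[\tau]$ is a sequence-form strategy. So the pairs with second coordinate $\tau$ contribute at most $x_2[\tau]B$, which also holds when $x_2[\tau]=0$. A pure plan plays at most $|L_{j+1}|$ sequences outside the first $j$ layers, so the sum of $x_2$ over those sequences is at most $|L_{j+1}|$.

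It follows that $\langle w,\xi\rangle\le mB$, where $m=\min_{j\ge0}(j+|L_{j+1}|)$. Since $|L_{j+1}|\ge m-j$, we have $d\ge m(m+1)/2$. Therefore

$$
\langle w,\xi\rangle\le\sqrt{2d}\;B.
\tag{5}
$$

**Proof of Proposition 1.** Return the best of the profiles constructed for (2)–(5). ∎

### A.5 From Pricing to a Team Strategy

The following is a version of the argument of Carr and Vempala (2002). We use the fact that the ellipsoid method finds a point of a rational polyhedron, or declares it empty, given a separation oracle. Its running time is polynomial in the dimension and a bound on the encoding length of each defining inequality (Grötschel, Lovász, and Schrijver 1988, Chapter 6).

**Lemma 6.** *Let $\mathcal Y$ be a nonempty, explicitly given rational polytope. Let $y\mapsto w^y$ be a given rational linear map with $w^y\ge0$ on $\mathcal Y$. Suppose that a polynomial-time algorithm maps each rational $y\in\mathcal Y$ to a profile $\pi(y)$ with $w^y(\pi(y))\ge\gamma$, where the real number $\gamma$ need not be known. Then one can compute in polynomial time a lottery $\xi'$ with $\langle w^y,\xi'\rangle\ge\gamma$ for all $y\in\mathcal Y$.*

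*Proof.* For a nonempty set $S$ of profiles, let

$$
\theta(S)=\min_{y\in\mathcal Y}\max_{\pi\in S}w^y(\pi).
$$

By duality, a lottery on $S$ guaranteeing $\theta(S)$ can be found by linear programming. It suffices to find a polynomial-size $S$ with $\theta(S)\ge\gamma$.

The linear program defining $\theta(S)$ has polynomially many variables, and each row has polynomial encoding length. By Cramer's rule, $\theta(S)$ is a rational in $[0,2^\ell]$ with denominator at most $2^\ell$, for a computable polynomial bound $\ell$ independent of $S$.

To *test* a rational $\lambda$, run the ellipsoid method on

$$
\{y\in\mathcal Y:\ w^y(\pi)\le\lambda\text{ for all }\pi\}.
$$

Separate a query $y\notin\mathcal Y$ by a constraint of $\mathcal Y$. For $y\in\mathcal Y$, try the constraint of $\pi(y)$. There are two outcomes.

- If that constraint is ever satisfied, or the method returns a feasible point, then $\gamma\le\lambda$. We stop, and the test *fails*.
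- Otherwise the method declares emptiness. The same run is valid for the polyhedron defined by $\mathcal Y$ and the set $S$ of profiles generated. So $\theta(S)>\lambda$, and the test *succeeds*.

The test succeeds at $-1$ and fails at $2^\ell$. Bisection gives a success at some $\lambda$, with set $S$, and a failure at some $\lambda'<\lambda+2^{-2\ell}$.

Finally, test $\theta(S)$. A failure shows that $\theta(S)\ge\gamma$. A success gives $S'$ with $\theta(S')>\theta(S)$, and the bound on denominators yields

$$
\theta(S')\ge\theta(S)+2^{-2\ell}>\lambda'\ge\gamma.\qquad∎
$$

**Proof of Theorem 1.** The claim is trivial if $\xi(P)=0$. Otherwise, let $\mathcal Y$ be the simplex on $\{p\in P:\xi[p]>0\}$. Put $w^y_p=y_p/\xi[p]$ on that set and $w^y_p=0$ elsewhere.

Then $\langle w^y,\xi\rangle=1$, so Proposition 1 supplies a profile of weight at least $1/\rho(P,\xi)$ for every $y$. By the minimax theorem, one lottery $\xi'$ achieves this bound for all $y$. Taking $y$ to be a vertex of the simplex gives the stated inequalities. For rational $\xi$, Lemma 6 computes the lottery. ∎

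### A.6 Proof of Theorem 3

We use the following property of layers.

$(\ast)$ *If $X\subseteq T$ is nonempty and playable, then the layers of $T$ of size at least $|X|/2$ number at most $2|T|/|X|$ and cover more than half of $X$.*

The count follows from disjointness. The uncovered part of $X$ is playable, so it is no larger than the next layer.

**Unit weights.** Let $w$ be the indicator of a nonempty set $E$ of relevant pairs, viewed as a bipartite graph. Write $N(\tau)$ for a neighborhood and $e(X,Y)$ for the number of edges between $X$ and $Y$. The algorithm tries:

1. the chain of Lemma 5;
2. the completion of each layer of $\Sigma_1$ and of $\Sigma_2$;
3. the completion of each layer of $N(\tau)\cap U$, for every $\tau\in\Sigma_2$ and every union $U$ of initial layers of $\Sigma_1$.

Let $A$ be the best weight found, and let $q=\lceil s^{1/5}\rceil$.

Let an optimal profile play the sets $X_0$ and $Y$, with $M=e(X_0,Y)$. Group the elements of $X_0$ by their degree into $Y$, in powers of two. Some group $X_1$, with degrees in $[\delta,2\delta)$, carries at least $M/(1+\log_2s)$ edges.

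Put $k=|X_1|$, and let $U$ be the union of the layers of $\Sigma_1$ of size at least $k/2$. Set $X=X_1\cap U$ and $m=e(X,Y)$. By $(\ast)$ and step 2,

$$
\frac{k\delta}2\le m\le2k\delta,\qquad M\le4m(1+\log_2s),\qquad e(U,Y)\le\frac{2sA}k.
\tag{6}
$$

For $\tau\in Y$, let $g_\tau=|N(\tau)\cap X|$ and $n_\tau=|N(\tau)\cap U|$. Call $\tau$ *light* if $g_\tau<q$, and *heavy* otherwise. We bound the two contributions to $m=\sum_{\tau\in Y}g_\tau$.

*Light sequences.* Those in the first $q^2$ layers of $\Sigma_2$ contribute at most $q^2A$, by step 2. At most $s/q^2\le q^3$ elements of $Y$ lie outside those layers. The light ones among them have $b\le q^4$ edges to $X$, and these edges form a playable set. Applying Lemma 5 to a profile that plays them gives $A\ge\sqrt b$, and so $b\le q^2A$. The light contribution is at most $2q^2A$.

*Heavy sequences.* Apply $(\ast)$ to $N(\tau)\cap X\subseteq N(\tau)\cap U$. Some layer tried in step 3 contains at least $g_\tau^2/(4n_\tau)$ elements of $X$. Each has at least $\delta$ neighbors in $Y$, so $A\ge\delta g_\tau^2/(4n_\tau)$. Since $g_\tau\ge q$, this gives $g_\tau\le4An_\tau/(\delta q)$. By (6), the heavy contribution is at most

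$$
\frac{4A}{\delta q}\,e(U,Y)\le\frac{8sA^2}{k\delta q}\le\frac{16q^4A^2}{m}.
$$

Thus $m\le2q^2A+16q^4A^2/m$, which implies $m\le6q^2A$. By (6), $M=O(s^{2/5}\log s)\,A$.

**General weights.** Assume that $w_{\max}>0$. A single pair is playable, so the optimum is at least $w_{\max}$. There are at most $s^2/4$ pairs. Discarding weights below $w_{\max}/s^2$ therefore loses at most a quarter of the optimum.

Divide the remaining pairs into $O(\log s)$ classes, within each of which the weights differ by a factor of at most two. Run the unit-weight algorithm on every class and keep the best result. This solves pricing within a factor $O(s^{2/5}\log^2s)$.

**The team strategy.** Take $\mathcal Y=\mathcal Y_{\rm O}$ and

$$
w^y_p=\sum_{z:\,p(z)=p}\hat u(z)\,y[\sigma_{\rm O}(z)].
$$

For every $y$, the pricing optimum is at least $v^*$. Lemma 6 completes the proof. ∎

## B Hard Game Instances

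In all the games below, the opponent never moves and the payoffs are 0 or 1. Thus $v^*$ is the best winning probability of a pure profile. Each member remembers her own moves and observes only what is specified.

### B.1 Hidden-Index Games

Fix $r\ge2$ and $t\ge1$, and put $R=r^t$. A *hidden-index game* has the following form.

1. Chance draws a question for Player 2. It determines a question $x_c$ and a map $\phi_c$ for every $c\in[r]^t$. Player 2 sees her question and answers $b$.
2. Chance independently draws a uniform $c\in[r]^t$.
3. Player 1 learns $c_1,\dots,c_{t-1}$ one at a time. After each digit she makes a binary move that does not affect payoffs.
4. Player 1 learns $c_t$ and $x_c$, and answers $a$. The team wins if $\phi_c(a)=b$.

An infoset of Player 2 is connected to at most $r$ children of any sequence of Player 1, one for each value of the next digit. So the triangle rank is at most $r$. Each play has $t+1$ team moves, so the triangle depth is at most $t$.

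A pure plan of Player 1 gives answers $f_c(x_c)$. Say that distinct indices $c,c'$ *collide* if $\phi_c(f_c(x_c))=\phi_{c'}(f_{c'}(x_{c'}))$. If the answer of Player 2 wins for $j$ indices, then at least $\binom j2$ pairs collide, and $j\le1+\binom j2$. Consequently, if under every plan each pair collides with probability at most $\delta$, then

$$
v^*\le\frac{1+\binom R2\delta}{R}.
\tag{7}
$$

Bounding acceptance by pairwise agreement is an idea from Feige's (1998) multi-prover system.

**Proof of Theorem 4(a).** A Label Cover instance is a bipartite graph with a map $\phi_e$ from left labels to right labels on each edge. An edge is satisfied if $\phi_e$ sends the label of its left endpoint to that of its right endpoint. For every $\delta>0$, with label sets of size depending only on $\delta$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges (Arora et al. 1998; Raz 1998).

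Draw a right vertex $y$ with probability proportional to its degree. For each $c$, draw an independent uniform incident edge $e_c=(x_c,y)$, and put $\phi_c=\phi_{e_c}$. The question of Player 2 is $(y,(e_c)_c)$. For fixed $r,t,\delta$, this game has polynomial size.

A satisfying labeling gives $v^*=1$. In the other case, fix a plan of Player 1 and indices $c\ne c'$. Label the left vertices by $f_c$. Label each right vertex $y$ by $\phi_{e'}(f_{c'}(x'))$, for a uniformly random incident edge $e'=(x',y)$. The expected fraction of satisfied edges equals the probability that $c$ and $c'$ collide. That probability is therefore at most $\delta$, and (7) applies.

Choose $\delta$ so that the right side of (7) is less than $1/(R-\varepsilon)$. The value of the lottery returned by an algorithm with factor $R-\varepsilon$ then distinguishes the two cases. ∎

**Proof of Proposition 2(a).** Theorem 2 gives the upper bound. For the lower bound, let the question of Player 2 be a uniform $g\in\mathbb Z_n^{R}$. Let $x_c$ be constant, let the answers lie in $\mathbb Z_n$, and put $\phi_c(a)=a+g_c$. Then (7) holds with $\delta=1/n$.

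Let $x_1$ be the sequence-form strategy that plays uniformly everywhere. Set $\xi[\sigma,\varnothing]=x_1[\sigma]$ and

$$
\xi[\sigma,(g,b)]=
\begin{cases}
x_1[\sigma]/n&\text{if }|\sigma|<t,\\
x_1[\sigma]\,\mathbf 1[b=a+g_c]&\text{if }\sigma\text{ ends with answer }a\text{ for index }c.
\end{cases}
$$

Each $a$ matches exactly one $b$, and conversely, so (1) holds. The restriction of $\xi$ to relevant pairs lies in $\mathcal V$ and has value 1. Letting $n\to\infty$ in (7) proves the claim. ∎

### B.2 Constraint Games

**Proof of Theorem 4(b).** Consider 2-CSP instances with $k$ variables, an alphabet given in the input, and a constraint on every two variables. Under ETH, no polynomial-time algorithm distinguishes satisfiable instances from those in which every assignment satisfies less than a $2^{(\log k)^{3/4}}/k$ fraction of the constraints (Dinur and Manurangsi 2018, Theorem 1).

Let chance draw a uniform ordered pair $(i,j)$ of distinct variables. Player 1 sees and labels $i$, and Player 2 sees and labels $j$. They win if the constraint holds. Here $\kappa=k(k-1)$, and a satisfiable instance gives $v^*=1$.

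Suppose that a profile $(f,g)$ wins with probability $\nu$. Give each variable its label under $f$ or under $g$, by independent fair coins. Each winning orientation of a constraint contributes $1/4$ to its probability of being satisfied. So the expected satisfied fraction is at least $\nu/2$. In the negative case, therefore,

$$
v^*<2^{1+(\log k)^{3/4}}/k.
$$

In the positive case, an algorithm with factor $\kappa^{1/2-\varepsilon}$ returns value at least $k^{-1+2\varepsilon}$. This separates the cases once $k$ exceeds a constant depending on $\varepsilon$. For smaller $k$, exhaustive search takes polynomial time. ∎

### B.3 Random-Shift Games

**Proof of Proposition 2(b).** We use a standard random unique game, with one answer given bit by bit to reduce the number of leaves.

Fix strings $g_{ij}\in\{0,1\}^\ell$ for $i,j\in[n]$. Chance draws $(i,j)$ uniformly. Player 1 sees $i$ and chooses $a\in\{0,1\}^\ell$. Player 2 sees $j$ and announces bits one at a time. The team loses at the first bit that disagrees with $a\oplus g_{ij}$, and wins if all $\ell$ bits agree.

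Each triple $(i,j,a)$ has $\ell+1$ leaves. Also $\kappa=n^2$, $|\Sigma_1|=n^2+1$, and $|\Sigma_2|=2n(n-1)+1$. This gives the stated sizes.

For a bit string $b$ of length at most $\ell$, identify $(j,b)$ with $\varnothing$ when $b$ is empty, and set

$$
\xi[\varnothing,(j,b)]=2^{-|b|},\qquad
\xi[(i,a),(j,b)]=\frac1n\,\mathbf 1[b\text{ is a prefix of }a\oplus g_{ij}].
$$

Exactly $n2^{-|b|}$ answers $a$ match a given $b$, and each matching proper prefix has exactly one matching next bit. Hence $\xi\in\mathcal V$. Its value is 1, whatever the strings $g_{ij}$.

Now choose these strings independently and uniformly. A pure profile amounts to one $\ell$-bit answer for each of the $2n$ questions, so there are $n^{2n}$ profiles. A fixed profile wins on each $(i,j)$ independently with probability $1/n$. For $m=2n\ell$, the probability that it wins on at least $m$ question pairs is at most

$$
\binom{n^2}{m}n^{-m}\le\Big(\frac{e}{2\ell}\Big)^m<2^{-m}=n^{-2n}.
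$$

By the union bound, for some choice of the strings every profile wins on fewer than $m$ pairs. That game has $v^*<2\ell/n$ and $\bar v\ge1$. ∎
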